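# Minimizing the Number of Late Jobs on a Shoreline: Approximation Schemes for Arbitrary Deadlines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A vehicle must execute $n$ jobs whose travel times have a shoreline structure. Gendreau, Laporte and Solomon minimize the number of late jobs in polynomial time when the deadlines are non-decreasing along the shore. We treat arbitrary deadlines, for which the problem is strongly NP-hard. For every fixed $\varepsilon>0$, a polynomial algorithm produces a schedule in which the number of jobs missing $1+\varepsilon$ times their deadline is at most the minimum number of late jobs. Weights and service times are allowed. For unweighted jobs without service times, a second algorithm keeps the original deadlines and completes on time at least $1-\varepsilon$ times the optimal number of jobs. Its running time is quasi-polynomial, with an exponent independent of the magnitude of the data.

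**Keywords:** scheduling, shoreline, deadlines, approximation schemes.

## 1. Introduction

This paper deals with the following single vehicle problem. Each of $n$ jobs $j$ has a deadline $d_j$, a service time $p_j$ and a weight $w_j$. The vehicle leaves a depot $o$ at time 0 and needs $t_{ij}$ time units to go from $i$ to $j$. The total weight of the late jobs must be minimized. The travel times have the *shoreline* structure of Psaraftis, Solomon, Magnanti and Kim (1990), which models ports along a coast. This structure also covers a machine processing families of jobs with a common setup time.

Gendreau, Laporte and Solomon (1991, Theorem 2) consider the case $p_j=0$, $w_j=1$, with the vehicle starting at one end of the shore. They prove that if $d_1\le\dots\le d_n$, the on-time jobs can be executed in shoreline order, and they derive an $O(n^3)$ algorithm. Without this condition on the deadlines, the vehicle may have to turn back many times.

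Later work on arbitrary deadlines approximates the number of on-time jobs. For general metrics, Bansal, Blum, Chawla and Meyerson (2004) obtain a ratio of $O(\log n)$. Friggstad and Swamy (2021) obtain a constant ratio in time $n^{O(\log(n\Delta))}$, where $\Delta$ is the largest integer distance. Ren and Salavatipour (2024) give approximation schemes for bounded treewidth or bounded doubling dimension, with a power of $\log\Delta$ in the exponent.

A related approach is to give the vehicle more time. On trees, Farbstein and Levin (2019) collect a fraction $1-\varepsilon$ of the optimal weight while multiplying the deadlines by $1+\varepsilon$. Their scheme thus concedes something on both criteria. Shoreline matrices need not be tree metrics, and their doubling dimension is unbounded.

To our knowledge, no approximation scheme was available for the shoreline problem with arbitrary deadlines. We provide two, both valid for any position of the depot. The first is our main result. It multiplies the deadlines by $1+\varepsilon$, is polynomial for fixed $\varepsilon$, and *loses nothing in the objective*. The second, for $p_j=0$ and $w_j=1$, keeps the deadlines, loses at most a fraction $\varepsilon$ of the on-time jobs, and is quasi-polynomial whatever the value of $\Delta$.

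Section 2 discusses complexity and establishes three properties of shorelines. Section 3 formulates a dynamic program. It is applied to relaxed deadlines in Section 4 and to firm deadlines in Section 5. Section 6 concludes.

## 2. Complexity and shoreline properties

The jobs $J=\{1,\dots,n\}$, $n\ge2$, are numbered along the shore, and $o$ occupies any position in this order. For all points $i,k,j$ with $k$ between $i$ and $j$,

$$t_{ii}=0,\qquad t_{ij}=t_{ji},\qquad \max\{t_{ik},t_{kj}\}\le t_{ij}\le t_{ik}+t_{kj}. \tag{1}$$

The triangle inequality then holds for all triples. The data are non-negative integers, $L$ is the input length, and $0<\varepsilon\le1$.

A *route* is a sequence of distinct jobs. A *timetable* gives its jobs completion times such that $c(j)\ge t_{oj}+p_j$ for the first job, and

$$c(j)\ge c(i)+t_{ij}+p_j\quad\text{if $j$ immediately follows $i$.} \tag{2}$$

The *earliest* timetable satisfies these conditions with equality. Let $W^*$ be the largest weight of a route that can meet all its deadlines. Late jobs can be moved to the end of a schedule, so their minimum weight is $\sum_j w_j-W^*$.

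Computing $W^*$ is strongly NP-hard, even if $p_j=0$ and $w_j=1$. Indeed, Cheng, Liu and Shafransky (2001) prove strong NP-hardness of minimizing the number of late jobs on one machine with job families, unit processing times and unit setup times. Place the depot first, number each family consecutively, and for $i\ne j$ set $t_{ij}=1$ within a family and $t_{ij}=2$ otherwise. Then (1) holds, and we may assume $d_j\le2n$. With $\varepsilon=1/(3n)$, either of our two guarantees solves these instances exactly. Hence neither can be achieved in time polynomial in $L$ and $1/\varepsilon$, unless P = NP.

The following terms are used throughout.

- An *interval* is a set of consecutively numbered jobs.
- A *stretch* of a sequence consists of consecutive terms.
- A *sweep* is an increasing or decreasing stretch.
- A *visit* to a set $X$ is a maximal stretch contained in $X$. A sweep visits an interval at most once.

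The length $\ell(B)$ of a sequence is the sum of the travel times between consecutive terms. For a set $S$ of jobs, $\ell(S)$ is its length in increasing order. As in Blum et al. (2007), the *excess* of a sequence $B$ from $x$ to $y$ is $\operatorname{ex}(B)=\ell(B)-t_{xy}$. By the triangle inequality, deleting terms cannot increase the excess, and the excesses of arc-disjoint stretches of $B$ add up to at most $\operatorname{ex}(B)$.

The first lemma is the known fact underlying the theorem of Gendreau, Laporte and Solomon.

**Lemma 1.** Every sequence of points containing a set $S$ of jobs has length at least $\ell(S)$.

**Proof:** By taking shortcuts, we may assume that the sequence is a permutation of $S$. Consider the gaps between neighbouring elements of $S$. Any $q$ gaps split $S$ into $q+1$ parts, so at least $q$ arcs of the sequence span one or more of them. By Hall's theorem, each gap can be assigned its own spanning arc. By (1), this arc is at least as long as the gap. □

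**Lemma 2.** Let $B$ be a sequence of distinct jobs and let $\eta>0$. Then $B$ can be reordered into at most $2\operatorname{ex}(B)/\eta+7$ sweeps, keeping its first and last jobs and increasing its length by at most $4\eta$.

**Proof:** Call a stretch *extremal* if its two ends are its smallest and largest jobs. By Lemma 1, it can be replaced by a sweep with the same ends and no greater length.

Cut $B$ at its smallest and largest jobs. The middle part is extremal. The initial part ends at one of its own extreme jobs. Cut it at its other extreme job, and repeat on the shorter initial part. Treat the final part symmetrically. This divides $B$ into extremal stretches, consecutive ones sharing an end. The intervals they span are nested, growing up to the middle stretch and then shrinking.

Call one of these stretches *long* if its ends are more than $\eta$ apart. The long stretches are consecutive. If two adjacent ones have ends $x,y$ and $y,z$, then $x$ and $z$ lie on the same side of $y$. Their union therefore has excess at least

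$$t_{xy}+t_{yz}-t_{xz}\ge\min\{t_{xy},t_{yz}\}>\eta .$$

Hence there are at most $2\operatorname{ex}(B)/\eta+1$ long stretches. Replace each by a sweep.

The part leading to the first long stretch has diameter at most $\eta$. Keep its ends and list its other jobs in increasing order. This gives at most three sweeps and, by Lemma 1, adds at most $2\eta$. Do the same after the last long stretch. If there is no long stretch, treat all of $B$ in this way. □

The third lemma is a discrete version, for costs, of the moving knife procedure of Dubins and Spanier (1961).

**Lemma 3.** Let $S_0,\dots,S_{H-1}$ be subsets of an interval $N$. Then $N$ can be partitioned into possibly empty intervals $I_0,\dots,I_{H-1}$, in some order, such that $\ell(S_i\cap I_i)\le\ell(S_i)/H$ for all $i$.

**Proof:** Suppose that $q$ indices and a final part $N'$ of $N$ remain unassigned, and that $\ell(S_i\cap N')\le q\,\ell(S_i)/H$ for each remaining $i$. This holds initially. If $q=1$, assign $N'$ to the last index.

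Otherwise, take the longest initial part $P$ of $N'$ such that $\ell(S_i\cap P)\le\ell(S_i)/H$ for some remaining $i$, and set $I_i=P$. If $P=N'$, we are done. If not, let $x$ be the next job. For every remaining $k$, we have $\ell(S_k\cap(P\cup\{x\}))>\ell(S_k)/H$. The intervals $P\cup\{x\}$ and $N'\setminus P$ share only one job, so they contain disjoint sets of arcs of the increasing path through $S_k\cap N'$. Thus $\ell(S_k\cap(N'\setminus P))\le(q-1)\ell(S_k)/H$, and the construction continues. □

## 3. Formulation

Following the general strategy of Arora (1998), we optimize over routes that enter each set of a recursive partition only a few times.

Let $\mathcal F$ be a family of job sets containing $J$ and all singletons. A *decomposition* is a binary tree whose nodes belong to $\mathcal F$, whose root is $J$, whose leaves are the singletons, and in which every internal node is the disjoint union of its children. A route has *width at most $\kappa$* if, for some decomposition, it visits each node at most $\kappa$ times. The increasing routes used by Gendreau, Laporte and Solomon have width 1 with respect to the intervals.

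Let $\mathcal T$ be a finite set of times and $(D_j)$ a vector of deadlines. A *fragment* is a sequence of distinct jobs with times $c(j)\in\mathcal T$ satisfying (2) and $c(j)\le D_j$. Its *signature* records its first job, its last job and their times. Below, $\Sigma$ denotes a set of at most $\kappa$ signatures.

**PROCEDURE FRAGMENTS** $(\mathcal F,\mathcal T,\kappa,(D_j))$

**Step 1.** (Singletons). Set $f(\{j\},\emptyset):=0$. Set $f(\{j\},\Sigma):=w_j$ if $\Sigma$ consists of the signature of one fragment containing only $j$. All other values for singletons are $-\infty$.

**Step 2.** (Recursion). For the other sets $X\in\mathcal F$, by increasing size, set
$$f(X,\Sigma):=\max\{f(Y,\Sigma')+f(Z,\Sigma'')\}.$$
The maximum is over partitions of $X$ into non-empty $Y,Z\in\mathcal F$, and over $\Sigma',\Sigma''$ whose fragments, each used once, can be concatenated into fragments with signatures $\Sigma$.

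**Step 3.** (Output). Maximize $f(J,\Sigma)$ over $\Sigma=\emptyset$ and over single signatures whose first job $j$ has time at least $t_{oj}+p_j$. Recover the route by backtracking. □

**Lemma 4.** The procedure returns a route meeting the deadlines $D_j$. Its weight is at least that of any route of width at most $\kappa$ having a timetable in $\mathcal T$ that meets these deadlines. It uses $|\mathcal F|^2(2\kappa n|\mathcal T|)^{O(\kappa)}$ arithmetic operations.

**Proof:** Condition (2) at a junction depends only on the two signatures. Since $Y$ and $Z$ are disjoint, every finite $f(X,\Sigma)$ is, by induction, the weight of disjoint fragments in $X$ with signatures $\Sigma$. The output is therefore valid.

Conversely, take a route as in the statement, together with its decomposition. Its visits to a node are concatenations of its visits to the two children. By induction, $f$ evaluated at the signatures of these visits is at least their total weight.

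Finally, there are $(2n|\mathcal T|)^{O(\kappa)}$ sets $\Sigma$, and $(2\kappa)^{O(\kappa)}$ ways of concatenating at most $2\kappa$ fragments. □

## 4. Algorithm for relaxed deadlines

**ALGORITHM RELAXED**

**Step 0.** (Initialization). Execute at time 0, and remove, all jobs with $t_{oj}+p_j=0$. Stop if no job remains. Set $H:=\lceil100/\varepsilon\rceil$ and $\beta:=1+1/(Hn)$.

**Step 1.** (Sets). Let $\mathcal F$ consist of the non-empty sets $\{j:d_j<g(j)\}$, where $g$ takes values in $\{d_1,\dots,d_n,\infty\}$ and is constant on each of at most $2H+4$ intervals partitioning $J$.

**Step 2.** (Times). Let $\mathcal T$ consist of the powers of $\beta$ lying in $[y,2ny]$ for some positive $y=t_{ij}+p_j$, with $i\in J\cup\{o\}$ and $j\in J$.

**Step 3.** (Optimization). Perform FRAGMENTS with $D_j=(1+\varepsilon)d_j$ and $\kappa$ a sufficiently large absolute constant times $H^4$. □

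**Theorem 1.** For shoreline travel times and arbitrary deadlines, weights and service times, ALGORITHM RELAXED finds a route of weight at least $W^*$ on which every job $j$ is completed by time $(1+\varepsilon)d_j$. Its running time is $(n/\varepsilon)^{O(\varepsilon^{-4})}L^{O(1)}$.

**Proof:** We have $|\mathcal F|=n^{O(H)}$ and $|\mathcal T|=O(Hn^3\log n)$, and all numbers have size polynomial in $L$ and $H$. Lemma 4 gives the running time. The jobs removed in Step 0 delay no other job, so we may assume that there are none. All completion times are then at least 1.

It remains to turn an optimal route into one covered by Lemma 4 without dropping a job. The difficulty is that a job may be executed long before its deadline, so that the set of jobs already executed has no short description. We obtain such a description by postponing jobs, on a different part of the shore at each of $H$ successive dates.

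*(a) Sorting.* Take an optimal route with earliest timetable $c^*$, and let $\gamma=1+1/H$. The jobs with $\gamma^k\le c^*(j)<\gamma^{k+1}$ form a stretch $B_k$ of length at most $\gamma^k/H$. By Lemma 2 with $\eta=\gamma^k/H^2$, reorder each non-empty $B_k$ into at most $2H+7$ sweeps. Call the resulting route $R$.

Delay the first job of $B_k$ by exactly $4\gamma^k/H$, and execute the rest of $B_k$ without waiting. Its last job is delayed by at most
$$4\gamma^k/H+4\gamma^k/H^2=4\gamma^{k+1}/H.$$
This is no more than the delay of the next job, so we have a valid timetable $c$ for $R$.

Put $\alpha=\gamma(1+4/H)$ and $d'_j=\alpha d_j$. For $j\in B_k$, we have $\gamma^k\le c(j)\le\alpha\gamma^k\le d'_j$. In particular, for every $\theta>0$,

$$\text{the jobs of $R$ with }\theta\le c(j)\le2\theta\text{ form }O(H^2)\text{ sweeps.} \tag{3}$$

*(b) Postponing.* Call a job $v$ of $R$ a *return* if $t_{ov}\le c(v)/H$. For $b\ge0$ and $0\le i<H$, define

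$$\rho_b=4^{Hb},\qquad N_b=\{j\in J:t_{oj}\le\rho_b\},\qquad\theta_{bi}=2^{H+i}\rho_b .$$

By (1), $N_b$ is an interval. The $\theta_{bi}$ are distinct powers of two, and $H\rho_b\le\theta_{bi}<\rho_{b+1}$. Hence

$$\text{every job $j$ of $R$ with $j\in N_b$ and }c(j)\ge\theta_{bi}\text{ is a return.} \tag{4}$$

Let $v_{bi}$ be the first return whose time is at least $\theta_{bi}$, and let $h_{bi}=c(v_{bi})$. If there is no such return, let $h_{bi}=\infty$. The returns $v_{bi}$ are called *special*.

Let $S_{bi}$ be the set of jobs of $R$ in $N_b$ with $c(j)<\theta_{bi}$. Lemma 1 gives $\ell(S_{bi})\le\theta_{bi}$. By Lemma 3, partition $N_b$ into intervals $I_{bi}$ such that

$$\ell(S_{bi}\cap I_{bi})\le\theta_{bi}/H. \tag{5}$$

We now give each job $j$ of $R$ a *host*. Consider the pairs $(b,i)$ with $j\in S_{bi}\cap I_{bi}$ and $h_{bi}\le d'_j$. If there are any, the host is the last of the corresponding returns $v_{bi}$. Otherwise it is $j$ itself. A host never precedes its job in $R$, and its time, denoted by $a(j)$, satisfies $c(j)\le a(j)\le d'_j$.

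Let $G_v$ be the set of jobs with host $v$. Form a route $R'$ by replacing each job $v$ of $R$ with $G_v$, listed in increasing order. Then $R'$ has the same jobs as $R$, and $a(j)$ is non-decreasing along $R'$. If $v$ is not special, $G_v\subseteq\{v\}$.

*(c) Delays.* Let $v$ be special. The set $G_v$ is covered by a walk that goes from $v$ to $o$ and then, for each $(b,i)$ with $v_{bi}=v$, sweeps $S_{bi}\cap I_{bi}$ and comes back to $o$. By (5), each of these trips has length at most $2\rho_b+\theta_{bi}/H\le3\theta_{bi}/H$. The corresponding $\theta_{bi}$ add up to at most $2c(v)$. Lemma 1 therefore gives $\ell(G_v)\le7c(v)/H$. Every job of $G_v$ is within $2c(v)/H$ of $v$, so a closed detour from $v$ that sweeps $G_v$ has length at most $11c(v)/H$.

If a special return $v$ precedes $v_{bi}$, then $c(v)<\theta_{bi}\le c(v_{bi})$. Each range $[2^m,2^{m+1})$ thus contains the time of at most one special return. The times of the special returns up to $a(j)$ consequently add up to at most $4a(j)$.

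The route $R'$ is obtained by adding these detours to $R$ and taking shortcuts. Moreover, every job executed no later than $j$ in $R'$ comes no later than the host of $j$ in $R$. Its service time is thus already counted in $a(j)$. The earliest timetable $c'$ of $R'$ therefore satisfies

$$c'(j)\le(1+44/H)\,a(j)\le(1+44/H)\,\alpha d_j. \tag{6}$$

*(d) Width.* Let $A_{-1}=\emptyset$ and

$$A_b=\bigcup_{i=0}^{H-1}\{j\in I_{bi}:d'_j<h_{bi}\}\qquad(b\ge0).$$

These sets increase with $b$, since $N_b\subseteq N_{b+1}$ and $h_{bi}\le h_{b+1,i'}$ for all $i,i'$. For large $b$, $A_b=J$. We claim that for every job $j$ of $R$ in $I_{bi}$,

$$j\in A_b\iff a(j)<\theta_{bi}. \tag{7}$$

Suppose that $d'_j\ge h_{bi}$. Then either $c(j)\ge\theta_{bi}$, or $j\in S_{bi}\cap I_{bi}$ and its host is $v_{bi}$ or a later return. In both cases $a(j)\ge\theta_{bi}$.

Suppose now that $d'_j<h_{bi}$, so that $a(j)<h_{bi}$. If $a(j)\ge\theta_{bi}$, the host of $j$ is a return, either because it is special or by (4). Its time lies in $[\theta_{bi},h_{bi})$, contrary to the definition of $h_{bi}$. This proves (7).

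Build up $J$ one job at a time, adding the jobs of $A_b\setminus A_{b-1}$ in increasing order for $b=0,1,\dots$. This defines a decomposition whose nodes are singletons and sets of the form

$$X=A_{b-1}\cup(A_b\cap\{1,\dots,x\}).$$

Each $A_b$ is described by deadline thresholds on at most $H+2$ intervals, so $X\in\mathcal F$.

We count the visits of $R'$ to $X$. Set $\rho_{-1}=4^{-H}$. A job with $a(j)\le\rho_{b-1}$ can only exist if $b\ge1$. It then lies in $N_{b-1}$, hence in $A_{b-1}\subseteq X$ by (7). A job with $a(j)\ge\rho_{b+1}$ lies outside $A_b$, again by (7), hence outside $X$.

The other jobs have hosts with times between $\rho_{b-1}$ and $\rho_{b+1}=2^{4H}\rho_{b-1}$. By (3), this part of $R$ consists of $O(H^3)$ sweeps. It contains $O(H)$ special returns, so the corresponding part of $R'$ also consists of $O(H^3)$ sweeps. Cut these sweeps where $a(j)$ reaches one of the at most $2H$ values $\theta_{b-1,i}$ and $\theta_{bi}$.

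By (7), on each resulting sweep, membership of $j$ in $X$ depends only on its position relative to $x$ and to the ends of the intervals $I_{b-1,i}$ and $I_{bi}$. Each sweep therefore visits $X$ at most $O(H)$ times, and $R'$ has width $O(H^4)$.

*(e) Rounding.* Go through $R'$, giving each job the smallest power of $\beta$ allowed by the timetable conditions. By induction, the new time of $j$ lies between $c'(j)$ and $\beta^nc'(j)\le\exp(1/H)\,c'(j)$. Since $c'(j)$ is a sum of at most $n$ terms $t_{ik}+p_k$, the new time lies in $[y,2ny]$, where $y$ is the largest term. It thus belongs to $\mathcal T$. By (6), it is at most

$$\exp(50/H)\,d_j\le\exp(\varepsilon/2)\,d_j\le(1+\varepsilon)d_j .$$

Lemma 4 now applies to $R'$, whose weight is $W^*$. □

Theorem 1 also applies to the release time problem of Psaraftis et al. (1990), for which they give heuristics with constant ratios. Approximation schemes were known for paths and for trees with a bounded number of leaves (Augustine and Seiden, 2004).

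**Corollary.** For shoreline travel times, with release times $r_j$, service times and no deadlines, minimizing the completion time of the last job admits a polynomial time approximation scheme.

**Proof:** Let $C^*$ be the optimum and $C$ an integer. Set $w_j=1$ and $d_j=C-\max\{r_j,t_{oj}\}$, rejecting $C$ if some $d_j$ is negative. Run ALGORITHM RELAXED with each job location in turn as the starting point. Accept $C$ if some run returns all the jobs.

Reversing time in an optimal schedule shows that every $C\ge C^*$ is accepted. Conversely, if $C$ is accepted with timetable $c$, reverse the route and start each job $j$ at time $(1+\varepsilon)C-c(j)\ge\max\{r_j,t_{oj}\}$. This schedule is feasible and ends by $(1+\varepsilon)C$. Bisection finds an accepted $C$ such that $C-1$ is rejected, and then $C\le C^*$. □

## 5. Algorithm for firm deadlines

We now assume that $p_j=0$ and $w_j=1$. As the deadlines cannot move, time must be gained by dropping jobs. Shortcutting a stretch of large excess is a device of Bansal et al. (2004) and Chen and Har-Peled (2008). Phases of geometrically growing excess are used by Friggstad and Swamy (2021) and Ren and Salavatipour (2024). Here the shortcuts are taken at all scales of job count simultaneously, which keeps $\Delta$ out of the exponent.

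**ALGORITHM FIRM**

**Step 0.** (Initialization). Set $\Lambda:=\lceil\log_2n\rceil+1$. Let $\mu$ be the smallest power of two with $\mu\ge\Lambda/\varepsilon$, and set $K:=16\mu\Lambda$.

**Step 1.** (Sets). Let $\mathcal F$ consist of the non-empty intervals.

**Step 2.** (Times). Let $\mathcal S$ be the set of sums of at most $2K$ travel times. Let $\mathcal P$ consist of 0 and the powers of two lying in $[g/2,ng]$ for some positive $g=t_{xy}+t_{yz}-t_{xz}$. Set
$$\mathcal T:=\{s+q\sigma/(8n):s\in\mathcal S,\ \sigma\in\mathcal P,\ q\in\mathbb Z,\ |q|\le12Kn\}.$$

**Step 3.** (Optimization). Perform FRAGMENTS with $D_j=d_j$ and $\kappa$ a sufficiently large absolute constant times $K^2\Lambda$. □

**Theorem 2.** For shoreline travel times, arbitrary deadlines, unit weights and zero service times, ALGORITHM FIRM completes at least $(1-\varepsilon)W^*$ jobs by their original deadlines. Its running time is $n^{O(\varepsilon^{-3}\log^7n)}L^{O(1)}$.

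**Proof:** We have $K=O(\varepsilon^{-1}\log^2n)$ and $|\mathcal T|=n^{O(K)}$, so Lemma 4 gives the running time. We again transform an optimal route $v_0,\dots,v_{k-1}$, where $k=W^*$, into one covered by that lemma.

*(a) Gaining time.* Consider every index range $Q=[q2^r,(q+1)2^r]\subseteq[0,k-1]$ with $2^r\ge\mu$. Divide $Q$ into $\mu$ equal subranges and mark one whose stretch has the largest excess. Once all marks are made, delete the jobs strictly inside marked subranges. At most $k/\mu$ jobs are deleted for each $r$, hence at most $\varepsilon k$ in all. Let $R$ be the remaining route and $c$ its earliest timetable.

For a surviving job $v=v_i$, let $E(v)$ be the largest excess of a subrange marked for some $Q\subseteq[0,i]$, or 0 if there is none. Shortcutting that subrange advances $v$ by $E(v)$, and the other deletions cannot delay it.

Let $\sigma(v)$ be the largest power of two not exceeding $E(v)$, or 0 if $E(v)=0$. It is non-decreasing along $R$. It also belongs to $\mathcal P$, because the excess of a stretch $x_0,\dots,x_m$ is the sum of the fewer than $n$ non-negative terms $t_{x_0x_j}+t_{x_jx_{j+1}}-t_{x_0x_{j+1}}$.

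The binary expansion of $i$ divides $[0,i]$ into at most $\Lambda-1$ ranges $Q$ and fewer than $\mu$ unit ranges. The part of $R$ ending at $v$ therefore splits into at most $\mu\Lambda$ stretches of excess at most $E(v)$. Cut each of them greedily into maximal stretches of excess at most $\sigma(v)/8$. Every piece but the last, extended by one job, has excess above $\sigma(v)/8$, and these extensions are arc-disjoint. Since $E(v)$ is zero or less than $2\sigma(v)$, each stretch yields at most 16 pieces. Thus, for every job $v$ of $R$:

(i) $c(v)+\sigma(v)\le d_v$;

(ii) the part of $R$ ending at $v$ splits into at most $K$ stretches of excess at most $\sigma(v)/8$.

*(b) Sorting.* A *phase* consists of all jobs of $R$ with a given value of $\sigma$. By (ii), applied to its last job, it splits into at most $K$ *blocks* of excess at most $\sigma/8$. If $\sigma>0$, apply Lemma 2 to each block with $\eta=\sigma/(64K)$. The block becomes at most $16K+7$ sweeps, and its new excess is at most $\sigma/4$. Blocks with $\sigma=0$ are unchanged. Let $R'$ be the new route and $c'$ its earliest timetable.

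Let $v$ be a job, $x$ the first job of its block, and $\sigma=\sigma(v)$. A block of this phase is lengthened by at most $\sigma/(16K)$ and shortened by at most $\sigma/8$. The positive values of $\sigma$ in different phases are distinct powers of two. Summing over the preceding blocks therefore gives
$$-K\sigma/4\le c'(x)-c(x)\le\sigma/8 .$$

Both $c(v)-c(x)$ and $c'(v)-c'(x)$ lie in $[t_{xv},t_{xv}+\sigma/4]$. Also, by (ii), $0\le c(v)-s\le K\sigma/8$ for some $s\in\mathcal S$. Together with (i), this yields

$$c'(v)+\sigma(v)/2\le d_v,\qquad|c'(v)-s|\le K\sigma(v). \tag{8}$$

*(c) Grouping close jobs.* Build a decomposition by splitting $J$, and recursively each interval, at a largest gap $t_{j,j+1}$. For a node $X\ne J$, let $\lambda(X)$ be the gap at which its parent was split. The gaps inside $X$ are at most $\lambda(X)$, and those bordering $X$ are at least $\lambda(X)$. Hence $X$ has diameter at most $n\lambda(X)$, and is at distance at least $\lambda(X)$ from all other jobs.

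Put $\delta(u)=\sigma(u)/(8n)$, and let $C(u)$ be the largest node containing $u$ whose diameter is at most $\delta(u)$. Scan $R'$. On reaching a job $u$ not yet executed, execute in increasing order all unexecuted jobs of $R'$ in $C(u)$. They form a *group* with *leader* $u$. Let $R''$ be the concatenation of the groups.

If the $m$-th job $z$ of $R''$ has leader $u$, give it a time $c''(z)\in\mathcal T$ such that

$$c'(u)+3m\,\delta(u)\le c''(z)\le c'(u)+(3m+1)\,\delta(u).$$

Such a time exists by (8) and Step 2. For consecutive jobs $z,z'$ with leaders $u,u'$, we have $\delta(u)\le\delta(u')$, and therefore

$$c''(z')-c''(z)\ge c'(u')-c'(u)+2\delta(u')\ge t_{uu'}+\delta(u)+\delta(u')\ge t_{zz'} .$$

For the first job, $c''(z)\ge t_{ou}+\delta(u)\ge t_{oz}$. The timetable is thus valid. Since $z$ does not precede its leader in $R'$, (8) gives

$$c''(z)\le c'(u)+\sigma(u)/2\le c'(z)+\sigma(z)/2\le d_z .$$

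*(d) Width.* Fix a node $X\ne J$ and write $\lambda=\lambda(X)$. If the group of $u$ meets $X$, then $X$ and $C(u)$ are nested. If $X\subseteq C(u)$, this group visits $X$ once and is the last to meet it.

Every other group meeting $X$ has $C(u)\subsetneq X$. It lies inside $X$, and $\delta(u)$ is smaller than the diameter of $X$, so $\sigma(u)<8n^2\lambda$. Such groups are consecutive in $R''$ when their leaders belong to the same visit of $R'$ to $X$. Up to one additional visit, it therefore suffices to count the visits to $X$ made by the initial part of $R'$ on which $\sigma<8n^2\lambda$. We may assume that $\lambda>0$.

There are $O(\log n)$ phases with $\lambda\le\sigma<8n^2\lambda$. Each consists of $O(K^2)$ sweeps, so together they make $O(K^2\log n)$ visits.

It remains to consider the phases with $\sigma<\lambda$. A stretch of excess less than $\lambda$ visits $X$ at most once. Indeed, suppose that it passes successively through $x\in X$, $y\notin X$ and $z\in X$. Then $x$ and $z$ are on the same side of $y$, and its excess is at least $\min\{t_{xy},t_{yz}\}\ge\lambda$.

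By (ii), these phases together visit $X$ at most $K$ times in $R$. Each of their blocks has excess less than $\lambda$ both before and after sorting, so it visits $X$ at most once in either order. It also keeps its jobs and its two ends. Sorting thus leaves the total number of visits unchanged.

Hence $R''$ has width $O(K^2\log n)$. It contains at least $(1-\varepsilon)W^*$ jobs, and Lemma 4 completes the proof. □

## 6. Conclusion

The ordering condition on the deadlines in the theorem of Gendreau, Laporte and Solomon can be exchanged for an arbitrarily small fixed relative extension of the deadlines. The optimal objective value is then matched or bettered in polynomial time, even with weights and service times. The extension cannot be eliminated unless P = NP. With firm deadlines, unit weights and no service times, the number of on-time jobs admits a quasi-polynomial approximation scheme. We leave open whether this second scheme can be made polynomial. Both algorithms have large exponents, and their interest is mainly theoretical.

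## References

ARORA, S., "Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems", *Journal of the ACM*, 45 (1998), 753–782.

AUGUSTINE, J.E. and S. SEIDEN, "Linear Time Approximation Schemes for Vehicle Scheduling Problems", *Theoretical Computer Science*, 324 (2004), 147–160.

BANSAL, N., BLUM, A., CHAWLA, S. and A. MEYERSON, "Approximation Algorithms for Deadline-TSP and Vehicle Routing with Time-Windows", *Proceedings of STOC* (2004), 166–174.

BLUM, A., CHAWLA, S., KARGER, D.R., LANE, T., MEYERSON, A. and M. MINKOFF, "Approximation Algorithms for Orienteering and Discounted-Reward TSP", *SIAM Journal on Computing*, 37 (2007), 653–670.

CHEN, K. and S. HAR-PELED, "The Euclidean Orienteering Problem Revisited", *SIAM Journal on Computing*, 38 (2008), 385–397.

CHENG, T.C.E., LIU, Z. and Y.M. SHAFRANSKY, "A Note on the Complexity of Family Scheduling to Minimize the Number of Late Jobs", *Journal of Scheduling*, 4 (2001), 225–229.

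DUBINS, L.E. and E.H. SPANIER, "How to Cut a Cake Fairly", *American Mathematical Monthly*, 68 (1961), 1–17.

FARBSTEIN, B. and A. LEVIN, "Deadline TSP", *Theoretical Computer Science*, 771 (2019), 83–92.

FRIGGSTAD, Z. and C. SWAMY, "Constant-Factor Approximation to Deadline TSP and Related Problems in (Almost) Quasi-Polytime", *Proceedings of ICALP* (2021).

GENDREAU, M., LAPORTE, G. and M.M. SOLOMON, "Sequence Dependent Scheduling to Minimize the Number of Late Jobs", Publication CRT-771, Centre de recherche sur les transports, Montréal, 1991. Journal version: "Single-Vehicle Routing and Scheduling to Minimize the Number of Delays", *Transportation Science*, 29 (1995), 56–62.

PSARAFTIS, H.N., SOLOMON, M.M., MAGNANTI, T.L. and T.-U. KIM, "Routing and Scheduling on a Shoreline with Release Times", *Management Science*, 36 (1990), 212–223.

REN, K. and M.R. SALAVATIPOUR, "Approximation Schemes for Orienteering and Deadline TSP in Doubling Metrics", arXiv:2405.00818, 2024. Also in *Proceedings of APPROX* (2025).
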